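# The Approximation Threshold of Min-Sum Balanced Clustering via Graph Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cluster in a similarity graph can be scored by dividing the weight of its heaviest outgoing edge by the weight of the lightest edge in its maximum spanning tree. Caraballo, Díaz-Báñez and Kroher minimized the worst score of a $k$-clustering in polynomial time. We ask what happens when the average score is minimized instead. Unless P = NP, the best approximation ratio attainable in polynomial time for fixed $k$ is $k^{3/4}$ up to a logarithmic factor, and it is exactly $k/(2\sqrt{k-1})$ for $2\le k\le10$. One algorithm gives both upper bounds, and it also minimizes the geometric mean of the scores exactly. When $k$ is part of the input, the best ratio is essentially $k$.

## 1 Introduction

A good cluster is held together by strong similarities and has only weak ties to the remaining data. Caraballo, Díaz-Báñez and Kroher [4] combine these requirements in one number $\varPhi(C)$: the largest similarity leaving $C$, divided by the smallest similarity needed to connect $C$. They evaluate a clustering by its worst cluster. They show that an optimum can be obtained by cutting a maximum spanning tree, and they find it in $O(k^2n^3)$ time.

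The worst cluster says little about the others. A clustering with $k-1$ excellent groups and one mediocre remainder has the same value as one with $k$ mediocre groups. In the sensor networks that motivate [4], one may also care about the total load rather than the largest. It is therefore natural to minimize the sum of the values $\varPhi(C)$. A min-max optimum approximates this sum within a factor $k$. How much better can one do?

Let $\rho_k$ be the infimum of the ratios attainable in polynomial time when $k$ is fixed. Assuming P ≠ NP, we prove that

$$
\rho_k=\frac{k}{2\sqrt{k-1}}\quad(2\le k\le 10),\qquad\qquad
c_1\frac{k^{3/4}}{\log k}\le\rho_k\le c_2\Big(\frac{k}{\log k}\Big)^{3/4}\quad(k\ge2),
\tag{1}
$$

where $c_1,c_2>0$ are absolute constants. The problem is polynomial for two clusters and NP-hard for three. The first nine values suggest growth like $\sqrt k$, but the true exponent is $3/4$. Roughly, an optimum of value $S$ lets us find a solution of value $S^4$, and the fourth power is unavoidable. Since value $k$ is always attainable, the worst case occurs near $S=k^{1/4}$.

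Our algorithm minimizes the *product* of the values $\varPhi(C)$ exactly. We also show that the ratio $(1-\varepsilon)k$ is NP-hard to attain when $k$ is part of the input.

The general bounds in (1) differ by a factor of order $(\log k)^{1/4}$, and we do not close this gap. The lower bounds concern arbitrary similarity matrices, not geometric inputs.

### 1.1 Related work

The closest work is [4]. We know of no earlier study of the sum or the product of its measure, and of no guarantee better than the factor $k$ above. Averaging a similar quantity is established practice in cluster validation: the DBCV index [10] compares the spanning tree bottleneck of each cluster with its separation.

For other measures, maximum and mean objectives have been compared by Daneshgar and Javadi [5] (isoperimetric ratios) and by Bruglieri et al. [3] (ranges of node weights). Wang and Chen [12] showed that maximizing the ratio of minimum split to maximum diameter is polynomial for two clusters and NP-hard for three.

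Several of our tools come from earlier work. Randomly shifting a grid is a form of the technique of Hochbaum and Maass [8]. Encoding hypergraph 2-coloring by two disjoint connected sets goes back to Brouwer and Veldman [2]; see also [11]. Replicating clause nodes to obtain a gap appears, for example, in [7]. The hardness results we reduce from are those of [1, 6, 9], and they are stated where they are used.

## 2 Problem statement

Let $G=(V,E,w)$ be a connected graph on $n$ nodes with rational weights in $(0,1)$. A *cluster* is a nonempty node set that induces a connected subgraph. For $2\le k\le n$, let $\mathcal P(k,G)$ be the set of partitions of $V$ into $k$ clusters. As in [4], put

$$
\varPhi(C)=\frac{\max(Out(C))}{\min(MST(C))}.
$$

Here $Out(C)$ is the set of edges leaving $C$, and $MST(C)$ is a maximum spanning tree of $G[C]$. The numerator is $0$ for $C=V$, and the denominator is $1$ for a single node. The *MinSum* and *MinProduct* problems ask for

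$$
\mathrm{OPT}=\min_{\mathcal C\in\mathcal P(k,G)}\sum_{C\in\mathcal C}\varPhi(C)
\qquad\text{and}\qquad
\min_{\mathcal C\in\mathcal P(k,G)}\prod_{C\in\mathcal C}\varPhi(C).
$$

Fix a base $\lambda>1$ and call $-\log_\lambda w(e)$ the *length* of the edge $e$. We take $\lambda=2$ until Section 5, and $\log$ always means $\log_2$.

Let $\alpha(C)$ be the length of the shortest edge leaving $C$, with $\alpha(V)=\infty$. Let $\beta(C)$ be the least $t\ge0$ such that the edges of $G[C]$ of length at most $t$ connect $C$. Then

$$
\varPhi(C)=\lambda^{\beta(C)-\alpha(C)}.
$$

A cluster is *strong* if $\varPhi(C)<1$ and *weak* otherwise. The *interval* of a weak cluster is $[\alpha(C),\beta(C)]$. We write $\bar\varPhi(C)=\max\{1,\varPhi(C)\}$.

## 3 Properties of the optimal clustering

Under the min-max principle, no optimal cluster has value above $1$. A MinSum optimum may accept such clusters to make room for very strong ones. The following lemmas control the cost of splitting and merging them.

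**Lemma 1.** *A cluster $C$ with at least two nodes can be split, in polynomial time, into clusters $A$ and $B$ with $\varPhi(A)\le1$ and $\varPhi(B)\le\bar\varPhi(C)$.*

*Proof.* Let $t=\min\{\alpha(C),\beta(C)\}$. Delete from $MST(C)$ all edges of length at least $t$; there is at least one. Let $A$ be a resulting component that is incident to exactly one deleted edge, and let $B=C\setminus A$. Both sets are connected.

By the optimality of the tree, no edge between $A$ and $B$ is shorter than that deleted edge. Hence $\alpha(A),\alpha(B)\ge t$. Since $\beta(A)\le t$ and $\beta(B)\le\beta(C)$, both bounds follow. ∎

From now on, a *split* is this operation, with ties resolved by a fixed rule.

**Corollary 2.** *Suppose that $U\subseteq V$ is partitioned into $i$ clusters and $i\le j\le|U|$. Then $j-i$ splits give a partition of $U$ into $j$ clusters. They increase $\sum\bar\varPhi$ by at most $j-i$ and do not increase $\prod\bar\varPhi$. In particular, splitting $\{V\}$ gives a $k$-clustering of sum at most $k$.*

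**Lemma 3.** *Every partition of $U\subseteq V$ into clusters can be coarsened, without increasing $\prod\bar\varPhi$, to clusters $D_1,\dots,D_i$ such that, for $p<q$, every edge between $D_p$ and $D_q$ is longer than $\beta(D_p)$.*

*Proof.* Suppose that two clusters $C,C'$ are joined by an edge of length $t\le\min\{\beta(C),\beta(C')\}$. Then both are weak, and both intervals contain $t$. Moreover,

$$
\alpha(C\cup C')\ge\min\{\alpha(C),\alpha(C')\},\qquad
\beta(C\cup C')\le\max\{\beta(C),\beta(C')\}.
$$

As the intervals intersect, $\bar\varPhi(C\cup C')\le\varPhi(C)\varPhi(C')$. Merge such pairs while any exist, and sort the remaining clusters by increasing $\beta$. ∎

## 4 The algorithm

The algorithm grows disjoint connected sets, called *groups*. A node in no group is *free*. To *flood* a group at *level* $t$, repeatedly add to it any free node joined to it by an edge of length at most $t$. There are two basic operations:

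- **Open**$(v,t)$: create a group consisting of the free node $v$, and flood it at level $t$.
- **Extend**$(\mathcal A,t)$: flood at level $t$ each group in the set $\mathcal A$, in order of creation.

Only $0$ and the edge lengths are needed as levels, since any other level $t\ge0$ acts like the largest of these below it.

The algorithm runs every sequence of at most $k$ operations. Whenever a sequence leaves no free node, it applies splits until there are $k$ clusters, trying all choices of the cluster to split. Let $\mathcal L$ be the resulting list of clusterings. The output is the best member of $\mathcal L$ for the objective at hand.

Write $\mathrm{ALG}$ for the smallest sum in $\mathcal L$. A single **Open** can produce $V$, so $\mathrm{ALG}\le k$ by Corollary 2.

**Notation 4.** Fix an optimal clustering for the objective under discussion. Let $j$ be the number of its weak clusters, and let $U$ be their union. Let $S$ and $P$ be the sum and the product of their values, so that $j\le S$. Let $g$ be the sum of the values of the strong clusters.

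Each strong cluster $C$ is produced exactly by **Open**$(v,\beta(C))$ for any $v\in C$. The sequences analyzed below start with these $k-j$ operations. The free nodes are then those of $U$, and $j$ operations remain.

### 4.1 **Open**: the product, and at most ten clusters

**Theorem 5.** *The algorithm solves MinProduct exactly. For MinSum, it is exact if $j\le1$, and its ratio is at most $k/(2\sqrt{k-1})$ for $2\le k\le10$.*

*Proof.* If $j=0$, the optimal clustering is in $\mathcal L$. Otherwise, apply Lemma 3 to the weak clusters. The operations **Open**$(v_p,\beta(D_p))$ with $v_p\in D_p$, for $p=1,\dots,i$, produce exactly $D_1,\dots,D_i$. By Corollary 2, some member of $\mathcal L$ consists of the strong clusters and $j$ further clusters with $\prod\bar\varPhi\le P$. This settles MinProduct.

For $x,y\ge1$ we have $x+y\le xy+1$. Hence the values of those $j$ clusters sum to at most $P+j-1$, which equals $S$ if $j=1$. In general, put $a=S/j\ge1$. Then $P\le a^j$, so

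$$
\mathrm{ALG}\le g+\min\{k,\;a^j+j-1\}.
$$

On $a\ge1$, the function $k/a$ is decreasing and $(a^j+j-1)/a$ is nondecreasing. They agree at $a_j=(k-j+1)^{1/j}$. Therefore

$$
\mathrm{ALG}\le g+\frac{k}{j\,a_j}\,S .
$$

Since $\mathrm{OPT}=g+S$ and $k\ge2\sqrt{k-1}$, it remains to check that $j\,a_j\ge2\sqrt{k-1}$ for $j\le k\le10$.

- For $j\le2$ and $j\ge6$, this is immediate.
- For $j=3$ and $j=4$, it reads $729(k-2)^2\ge64(k-1)^3$ and $16(k-3)\ge(k-1)^2$. Both hold for $j\le k\le 10$.
- For $j=5$, use $5>2\sqrt6$ if $k\le7$, and $5\cdot4^{1/5}>6$ if $k\ge8$. ∎

### 4.2 **Extend**: any fixed number of clusters

Merging a long chain of overlapping intervals can multiply all their values. We avoid this by sweeping through the lengths in increasing order and stopping each group at a barrier. Throughout this subsection, the objective is MinSum and $S\ge2$. Put

$$
L=\log S,\qquad r=L-\log L+2 .
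$$

Then $2^r=4S/L$ and $r\ge L/2$. The interval of each weak cluster has length at most $L$.

Given a real number $\xi$, call the points of $\xi+2r\mathbb Z$ *barriers*. For a weak cluster $C$, let $b^+(C)$ be the smallest barrier greater than $\beta(C)$.

**Claim 6.** *There is a $\xi$ such that no interval of a weak cluster contains two points of $\xi+r\mathbb Z$, and*

$$
\sum_{C\text{ weak}}\varPhi(C)\,2^{\,b^+(C)-\beta(C)}\le \frac{47S^3}{L^3}.
\tag{2}
$$

*Proof.* Choose $\xi$ uniformly in $[0,2r)$. The interval of $C$ contains two points of $\xi+r\mathbb Z$ with probability at most

$$
\frac{\max\{0,\beta(C)-\alpha(C)-r\}}{r}\le\frac{\varPhi(C)2^{-r}}{r}.
$$

These bounds sum to $L/(4r)\le1/2$, so the first condition holds with probability at least $1/2$.

Each difference $b^+(C)-\beta(C)$ is uniform in $(0,2r]$. The left side of (2) therefore has mean at most

$$
\frac{S\,4^r}{2r\ln2}\le\frac{16S^3}{L^3\ln 2}.
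$$

Conditioning on the first condition at most doubles this mean, and $32/\ln2<47$. ∎

Fix such a $\xi$. A weak cluster $C$ is *marked* if its interval contains a barrier $b$. That interval then lies inside $(b-r,b+r)$. Give each weak cluster a *time* $\theta(C)$ and a level $t(C)$:

$$
(\theta(C),t(C))=
\begin{cases}
(\alpha(C),\;b+r)&\text{if $C$ is marked, with barrier $b$},\\
(\beta(C),\;\beta(C))&\text{if $C$ is unmarked}.
\end{cases}
$$

Process the weak clusters by increasing time, with marked clusters first in case of a tie. When $C$ is processed:

- If all its nodes are free, perform **Open**$(v,t(C))$ for some $v\in C$.
- If some but not all are free, perform **Extend**$(\mathcal A,t(C))$, where $\mathcal A$ is the set of groups meeting $C$.
- If none is free, do nothing.

This takes at most $j$ operations. Once $C$ has been processed, it has no free node. Otherwise an edge of $G[C]$ of length at most $\beta(C)\le t(C)$ would join a free node to a group that has just been flooded at level $t(C)$. Thus the new groups partition $U$.

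We shall use the following consequence of the definition of $\alpha$: a group disjoint from a cluster $Y$ can enter $Y$ only in a flood of level at least $\alpha(Y)$.

**Claim 7.** *The first flood that reaches a marked cluster takes all of it.*

*Proof.* Let $X$ be marked, with barrier $b$. The claim is clear if this flood occurs when $X$ itself is processed. Otherwise it occurs for an earlier cluster $Y$ with $t(Y)\ge\alpha(X)$.

If $Y$ were unmarked, the processing order would give $t(Y)=\theta(Y)<\alpha(X)$. So $Y$ is marked, with some barrier $b'$. From $b'+r\ge\alpha(X)>b-r$ we get $b'>b-2r$, and hence $b'\ge b$. The level is therefore at least $b+r>\beta(X)$. Since all of $X$ was free, the flood takes all of it. ∎

In the next two claims, $D$ is the final state of a group that was opened while processing $C$.

**Claim 8.** $\beta(D)<b^+(C)$.

*Proof.* We show by induction that every flood of this group has level below $b^+(C)$. For the first flood, this follows from the definition of $t(C)$.

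A later flood occurs while processing a cluster $Y\ne C$ that meets the group and still has free nodes. By Claim 7, $Y$ is unmarked, so the level is $\beta(Y)$. The group entered $Y$ in an earlier flood, so $\alpha(Y)<b^+(C)$. The interval of $Y$ contains no barrier, and thus $\beta(Y)<b^+(C)$. ∎

**Claim 9.** $\alpha(D)\ge\alpha(C)-L$.

*Proof.* The *atoms* of a weak cluster $Y$ are the components of $G[Y]$ that remain when only edges shorter than $\alpha(Y)$ are kept. Every edge of $G$ leaving an atom of $Y$ has length at least $\alpha(Y)$.

The first flood that reaches an atom of $Y$ either enters through such an edge or starts there with level $t(Y)$. In both cases its level is at least $\alpha(Y)$, so it takes the whole atom. Hence $D$ is a union of atoms.

Every weak cluster $Y$ with $\beta(Y)<\alpha(C)$ is processed before $C$, so it is disjoint from $D$. Each atom in $D$ therefore comes from a cluster $Y$ with $\alpha(Y)\ge\beta(Y)-L\ge\alpha(C)-L$. An edge leaving $D$ leaves one of these atoms, and the claim follows. ∎

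**Theorem 10.** *The algorithm approximates MinSum within a factor $O((k/\log k)^{3/4})$.*

*Proof.* If $S<2$, then $j\le1$ and Theorem 5 applies. Otherwise, Claims 8 and 9 give

$$
\bar\varPhi(D)\le2^{\,b^+(C)-\alpha(C)+L}=S\,\varPhi(C)\,2^{\,b^+(C)-\beta(C)}.
$$

Each weak cluster opens at most one group. By (2), the values $\bar\varPhi(D)$ sum to at most $47S^4/L^3$. Splitting these groups into $j$ clusters adds at most $j\le S$. Thus

$$
\mathrm{ALG}\le\mathrm{OPT}+\frac{47S^4}{\log^3S}.
\tag{3}
$$

Let $S_0=k^{1/4}(\log k)^{3/4}$. If $S\ge S_0$, the ratio is at most $k/S_0=(k/\log k)^{3/4}$. If $2\le S<S_0$, then $S/\log S=O((k/\log k)^{1/4})$. By (3), the ratio is then at most $1+47(S/\log S)^3=O((k/\log k)^{3/4})$. ∎

### 4.3 Complexity of the algorithm

Each operation can be chosen in at most $(n+2^k)(|E|+1)$ ways, and the splits in at most $k^k$ ways. The algorithm therefore takes $2^{O(k^2)}n^{3k+O(1)}$ arithmetic operations. Building $\mathcal L$ requires only comparisons of weights. The logarithms and the random shift occur only in the analysis.

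## 5 Hardness of approximation

Our instances have a rational base $\lambda>1$ and positive integer lengths. They contain special nodes, called *anchors*, which are very cheap as singleton clusters. We first arrange that no other cluster is cheap.

### 5.1 Padding a skeleton

A *skeleton* is a connected graph with a set of anchors and positive integer lengths, the smallest being $h$ and the largest $h'$, such that:

1. For every integer $t\in[h,h']$, the edges of length at most $t$, with their endpoints, form a connected graph $K_t$.
2. For every integer $t\in[h,h')$, an edge of length $t+1$ leaves $K_t$.
3. Every anchor lies in $K_h$.

Let $R_0$ be a rooted tree with one node. Form $R_t$ from two copies of $R_{t-1}$ by joining their roots with an edge of length $t$ and keeping one of them as the root.

For a skeleton node $v$, let $f(v)$ be the smallest length of an edge at $v$. To *pad* the skeleton, identify every non-anchor node $v$ with the root of its own copy of $R_{f(v)-1}$.

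**Lemma 11.** *In a padded skeleton, a singleton anchor has value $\lambda^{-h}$. Every other cluster $C\ne V$ has $\varPhi(C)\ge1/\lambda$.*

*Proof.* The first statement follows from condition 3. For the second, let $t=\beta(C)$. We may assume $\alpha(C)>t$, so that $C$ is a component of the spanning subgraph with the edges of length at most $t$. It suffices to find an edge of length $t+1$ leaving $C$.

Suppose that $C$ contains a skeleton node $v$ with $f(v)\le t$. Then $C$ consists of $K_t$ and the trees attached to it. As $C\ne V$, we have $t<h'$, and condition 2 applies.

Otherwise $C$ lies in the tree of one skeleton node $v$. If $t<f(v)-1$, then $C$ is a copy of $R_t$, joined to another copy by an edge of length $t+1$. If not, $C$ is the whole tree and $t=f(v)-1$. A shortest skeleton edge at $v$ then has the required length. ∎

**Remark 12.** The lower bounds below also hold for complete graphs. Give every missing edge the length $h'+\lceil\log_\lambda k\rceil$. Existing clusters keep their values, and every previously disconnected set gets value at least $k$. Since $\mathrm{OPT}\le k$, the optimum does not change.

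### 5.2 A fixed number of clusters

Dinur, Regev and Smyth [6] proved that, for every fixed $k\ge2$, it is NP-hard to distinguish the following two cases for a 3-uniform hypergraph $H$:

- **Yes:** some 2-coloring of the vertices has no monochromatic hyperedge.
- **No:** every $k$-coloring of the vertices has a monochromatic hyperedge.

We call the hyperedges *triples*.

Fix positive integers $h$ and $r$. The set $T$ of *types* will be either $\{0,r\}$ or $\{0,1,\dots,7r-2\}$, with $|T|<k$. Type $i$ has the interval $I_i=[h+i,h+i+r]$. Two distinct types are *close* if they differ by at most $r$.

The skeleton has $k-|T|$ anchors and one *block* for each anchor $z$. A *terminal of type $i$* in this block is a node joined to $z$ by an edge of length $h+i$. It also carries $r+1$ pendant leaves, one for each integer length in $I_i$. For each type $i$, there is a node $u_i$ that is a terminal of type $i$ in every block. The blocks share only these nodes and their leaves.

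Within a block we use three constructions.

- A **gadget** between terminals of close types $i,j$ has a new copy of the vertex set of $H$. Each new node is joined to both terminals by edges of length $h+\max\{i,j\}\in I_i\cap I_j$. Each triple of this copy counts both as an *$i$-triple* and as a *$j$-triple*. To *hang* a terminal of type $i$ or $j$ on a triple, create a new terminal of that type and join it to the three nodes by edges of this same length. As part of the gadget, $k$ terminals of each of the two types, called *markers*, are hung on every triple.

- A **link** from an $i$-triple $e$ to a $j$-triple $e'$, for close types $i,j$, hangs a new terminal of type $i$ on $e$ and one of type $j$ on $e'$. It then puts a gadget between these two terminals.

- A **probe** is attached to an $i$-triple $e$, a $j$-triple $e'$ and an $l$-triple $e''$, where $j$ is close to both $i$ and $l$. It has one link from $e$ to $e'$. From every triple of the gadget of that link, viewed as a $j$-triple, it has $k$ further links to $e''$.

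Each block has a *primary* gadget $\Gamma_x$ between $u_x$ and $u_{x+r}$ whenever $x,x+r\in T$. It also has $k$ probes for every admissible choice of types $i,j,l$ and of triples $e,e',e''$ in its primary gadgets.

This graph is a skeleton. All anchors are joined to $u_0$ at length $h$. Every edge has a terminal as an endpoint, and all edges at a terminal of type $i$ have lengths in $I_i$. So every terminal in $K_t$ is adjacent to an anchor in $K_t$, and $K_t$ is connected. For condition 2, take a type $i$ with $t,t+1\in I_i$ and use a leaf of $u_i$.

Let $G$ be the padded skeleton. For fixed $k,h,r,\lambda$, it is constructed in polynomial time.

**Claim 13.** *In the Yes case, $\mathrm{OPT}\le|T|\lambda^r+k\lambda^{-h}$.*

*Proof.* Make every anchor a singleton. Put all terminals of type $i$, with their leaves, in a set $C_i$. In each gadget of types $i,j$, divide the copied vertices between $C_i$ and $C_j$ according to a proper 2-coloring of $H$. Put each padding tree with its root.

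A hung terminal of type $i$ has a neighbor in $C_i$ in the triple on which it hangs. That neighbor is adjacent to the type-$i$ end of the gadget containing the triple. By induction on the construction, every terminal of type $i$ is connected to $u_i$ within $C_i$, and so is every other node of $C_i$.

All skeleton edges incident to $C_i$ have lengths in $I_i$. Each padding edge is shorter than the skeleton edges at the root of its tree, and no padding edge is cut. Thus $\alpha(C_i)\ge h+i$ and $\beta(C_i)\le h+i+r$, which gives $\varPhi(C_i)\le\lambda^r$. ∎

Now assume the No case. By Lemma 11, a clustering without a singleton anchor has sum at least $k/\lambda$. For the next three claims, fix a $k$-clustering containing a singleton anchor $\{z\}$, and work in the block of $z$.

Say that a cluster $D$ *holds* type $i$ if $\alpha(D)\le h+i$ and $\beta(D)\ge h+i+r$. If $D$ holds types $i\le j$, then

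$$
\varPhi(D)\ge\lambda^{\,j-i+r}.
\tag{4}
$$

We use the following counting argument.

> (∗) Let $W_1,\dots,W_k$ be disjoint node sets avoiding $z$, such that every edge leaving one of them ends in $X\cup\{z\}$. Then some $W_p$ is covered by the clusters that meet $X$.

Indeed, there are only $k-1$ clusters besides $\{z\}$, so some $W_p$ contains no whole cluster. A cluster meeting this $W_p$ is connected and avoids $z$, so it meets $X$. When we apply (∗) to markers, links or probes, the sets $W_p$ include their leaves and padding trees.

**Claim 14.** *Every gadget has a triple contained in a cluster that holds both types of the gadget.*

*Proof.* The clusters give a $k$-coloring of the copy of $H$, so some triple $e$ lies in one cluster $D$. Let $i$ be either type. Apply (∗), with $X=e$, to the $k$ markers of type $i$ on $e$. One marker lies in $D$ together with all its leaves.

Its edge to $z$ gives $\alpha(D)\le h+i$. Its longest leaf edge is a bridge of $G$, which gives $\beta(D)\ge h+i+r$. ∎

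**Claim 15.** *Let $j$ be close to $i$ and to $l$. Suppose that clusters $A,B,C$, not necessarily distinct, contain respectively an $i$-triple $e$, a $j$-triple $e'$ and an $l$-triple $e''$ of primary gadgets. Then $A$ holds $l$, or $B$ holds $i$, or $C$ holds $j$.*

*Proof.* By (∗), one of the $k$ corresponding probes is covered by $A\cup B\cup C$. Apply Claim 14 to the gadget of its first link. We obtain a triple $e^*$ in one of these three clusters, and that cluster holds $i$ and $j$. If it is $B$ or $C$, we are done.

Otherwise $e^*\subseteq A$. By (∗), one of the $k$ links from $e^*$ to $e''$ is covered by $A\cup C$. Claim 14, applied to its gadget, shows that $A$ or $C$ holds both $j$ and $l$. ∎

The next claim is the source of the fourth power.

**Claim 16.** *If $r\ge2$ and $T=\{0,\dots,7r-2\}$, then some cluster has value at least $\lambda^{4r-2}$.*

*Proof.* By (4), it suffices to find a cluster holding two types that differ by at least $3r-2$. Suppose that there is none.

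For $0\le x\le6r-2$, Claim 14 gives a cluster $D_x$ that contains a triple of $\Gamma_x$ and holds $x$ and $x+r$. Let $J=\{2r,\dots,4r-2\}$. Call $x\in J$ *left* if $D_x$ holds a type at most $x-r+1$. Call it *right* if $D_x$ holds a type at least $x+2r-1$. By our assumption, no index is both.

Take $x,y\in J$ with $y-x\in\{r-1,r\}$. We apply Claim 15 twice.

- Use the types $(x-r,\,x,\,y)$ and the clusters $(D_{x-2r},D_x,D_y)$. The first cluster holds $x-2r$, so it cannot hold $y$. Hence $D_x$ holds $x-r$ or $D_y$ holds $x$. Thus $x$ or $y$ is left.

- Use the types $(y+2r,\,y+r,\,x+r)$ and the clusters $(D_{y+2r},D_y,D_x)$. The first cluster holds $y+3r$, so it cannot hold $x+r$. Hence $D_y$ holds $y+2r$ or $D_x$ holds $y+r$. Thus $x$ or $y$ is right.

So left and right form a proper 2-coloring of the graph on $J$ that joins indices at distance $r-1$ or $r$. However, $J$ consists of $2r-1$ consecutive integers. Repeatedly adding $r$ modulo $2r-1$ moves through $J$ by steps $+r$ or $-(r-1)$ and returns to the start after $2r-1$ steps. This is a closed walk of odd length, a contradiction. ∎

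**Theorem 17.** *Unless P = NP, we have $\rho_k\ge k/(2\sqrt{k-1})$ for every $k\ge3$, and $\rho_k=\Omega(k^{3/4}/\log k)$.*

*Proof.* For the first bound, take $T=\{0,r\}$ with $r=\lceil\frac12\log_\lambda(k-1)\rceil$. In the Yes case, Claim 13 gives

$$
\mathrm{OPT}\le2\lambda\sqrt{k-1}+k\lambda^{-h}.
$$

In the No case, consider a clustering with a singleton anchor. By Claim 14 and (4), one of its clusters has value at least $\lambda^{2r}\ge k-1$. There are only $k-2$ anchors, so by Lemma 11 another cluster has value at least $1/\lambda$. Hence every clustering, with or without a singleton anchor, has sum at least $k/\lambda$. Taking $\lambda$ close to $1$ and then $h$ large brings the gap arbitrarily close to $k/(2\sqrt{k-1})$.

For the second bound, let $k\ge17$ and take

$$
\lambda=2,\qquad r=\lceil\tfrac14\log k\rceil,\qquad h=\lceil\log k\rceil,\qquad T=\{0,\dots,7r-2\}.
$$

Then $r\ge2$ and $|T|<k$. In the Yes case, $\mathrm{OPT}\le(7r-1)2^r+1\le14rk^{1/4}$. In the No case, Lemma 11 and Claim 16 give $\mathrm{OPT}\ge\min\{k/2,2^{4r-2}\}\ge k/4$. The gap is at least $k^{3/4}/(56r)$. ∎

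Theorems 5, 10 and 17 together prove (1).

### 5.3 The number of clusters as part of the input

For every constant $\delta>0$, it is NP-hard, given a graph $F$ and an integer $q$, to distinguish independence number at least $q$ from independence number below $\delta q$ [1]. Unless FPT = W[1], the two cases cannot be distinguished in time $\psi(q)|F|^{O(1)}$ for any computable function $\psi$ [9].

**Theorem 18.** *Let $\varepsilon>0$, and let $k$ be part of the input. Approximating MinSum within $(1-\varepsilon)k$ is NP-hard. Unless FPT = W[1], it is also impossible in time $\psi(k)n^{O(1)}$ for any computable $\psi$.*

*Proof.* Fix a small rational $\delta>0$. Given $F$ and $1\le q\le|V(F)|$, put $k=q+1$, $\lambda=1+\delta$ and $h=\lceil\log_\lambda(k/\delta)\rceil$.

The anchors are the nodes of $F$. Add a hub adjacent to all anchors, and replace every edge of $F$ by $k$ new nodes adjacent to both of its ends. Give all edges length $h$, and pad this skeleton. The construction is polynomial, since $2^h=k^{O(1)}$ for fixed $\delta$.

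If $F$ has an independent set of size $q$, make its members singletons. The remainder is connected and has value at most $1$, so $\mathrm{OPT}\le1+\delta$.

Conversely, the singleton anchors of any $k$-clustering are independent in $F$. Otherwise the $k$ nodes replacing some edge would lie in $k$ further clusters. If the independence number is below $\delta q$, Lemma 11 therefore gives $\mathrm{OPT}\ge(1-\delta)k/(1+\delta)$. For small $\delta$, the gap exceeds $(1-\varepsilon)k$. ∎

Thus the factor $k$ inherited from [4] is essentially optimal when $k$ is unrestricted. Unless FPT = W[1], the guarantee of Theorem 10 requires a running time whose exponent depends on $k$.
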